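\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{Graph Fragmentation Governs the Worst-case Degree and Template Size of Barrier Certificates for Finite-time Safety of Perturbed Bounded-degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine when standard classes of barrier certificates escape the curse of dimensionality on networks. We consider $N$ subsystems of fixed dimension at least four, coupled along a graph $G$ of bounded degree, with uniformly bounded Lipschitz dynamics and one disturbance input each. Safety requires an average of local functions to stay negative over a fixed horizon, and is assumed to hold with a margin $\delta$. Let $K_G(\epsilon)$ be the size of the pieces into which $G$ can be broken by deleting $\epsilon N$ nodes. For fixed $\delta$, we prove that a polynomial certificate always exists in one template of degree $O(K+\log N)$ and dimension $(2^KN)^{O(1)}$, where $K=K_G(c\delta)$. Conversely, on every sufficiently large graph with $K=K_G(\epsilon)\geq2$, there are polynomial systems with margin $c\epsilon^{23}$ whose certificates must couple $K$ subsystems in one term and have separation rank exponential in $K$. Any linear space of functions that certifies all these systems has dimension at least $2^K$. Thus a class of graphs admits complete templates of polynomial size for every margin if and only if $K_G(\epsilon)=O(\log N)$ for every $\epsilon$. The lower bounds use no complexity-theoretic hypothesis.
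\end{abstract}

\end{frontmatter}

\section{Introduction}
Many safety-critical systems consist of a large number of small units that interact with a few neighbors. Each unit is exposed to disturbances, and safety often concerns an aggregate quantity, such as a total energy or a mean disagreement. Gridding the state space of such a system is out of the question. Barrier certificates \cite{prajna} are attractive here because they replace the computation of reachable sets by the search for a single function.

Converse theorems guarantee that this function exists. For finite horizons, Li, Wu, Wu, Wang and Xue \cite{li} proved that a perturbed system with an open bounded safe set and a compact initial set is safe if and only if it has a continuously differentiable time-dependent barrier certificate. They suggested that methods based on such certificates might ease the curse of dimensionality of Hamilton--Jacobi reachability. However, their certificate is a smoothed value function of all state variables, whereas a computation searches a restricted class, such as polynomials of low degree, sums of functions of a few variables, or a fixed linear template. It is therefore important to know whether the converse theorem survives in classes of manageable size as the dimension grows.

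In this paper, we answer this question for networks of bounded degree with uniformly bounded Lipschitz data, an averaged safety constraint, and a fixed horizon and safety margin. The answer depends on the interaction graph $G$ through the size $K_G(\epsilon)$ of the pieces that remain after an optimal deletion of an $\epsilon$-fraction of its $N$ nodes. For subsystems of dimension at least four, we obtain two equivalences for an arbitrary class of graphs (Theorem~\ref{main}).
\begin{enumerate}
\item Certificates whose terms each couple a bounded number of subsystems are complete for every margin if and only if $K_G(\epsilon)$ is bounded for every $\epsilon$.
\item Linear templates of polynomial dimension can be complete for every margin if and only if $K_G(\epsilon)=O(\log N)$ for every $\epsilon$. The same condition characterizes logarithmic degree and polynomial separation rank.
\end{enumerate}
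Trees, planar graphs and grids satisfy both conditions. On expanders, a constant margin already forces linear degree and exponentially large templates, whatever basis functions are used. The obstruction is caused by the disturbances: without them, templates of polynomial size are complete on all graphs of bounded degree (Proposition~\ref{nodist}).

Both equivalences follow from bounds that hold graph by graph. The upper bound is obtained by cutting the network into pieces and smoothing their value functions. The lower bound is the main contribution. First, we show that a graph which cannot be cut into small pieces carries a locally generated linear code with two cosets that are far apart but look identical on small sets of nodes. Second, we build a safe system in which the disturbance can reach every word of one coset, and can violate safety from every word of the other. Every certificate must then separate the two cosets by its sign. Finally, we show that no function in the classes above can do so.

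\subsection{Related Work}
Converse theorems over infinite horizons were proved in \cite{rantzer,ratschan,maghenem}. Finite horizons were treated in \cite{li} and, for stochastic systems, in \cite{xue}. These results concern existence. For Lyapunov functions, \cite{peet} gave a degree bound, and \cite{zhao} showed that the degree can be exponential in a stability ratio in fixed dimension. For safety, \cite{bournez} derived lower bounds on the size and degree of polynomial certificates under hypotheses such as $\mathrm{NP}\neq\mathrm{PSPACE}$. In contrast, our bounds are unconditional, keep the margin and the horizon fixed, and are not limited to polynomials.

Compositional methods \cite{sloth,coogan} give sufficient conditions for assembling a certificate from local ones. Separable Lyapunov functions and separable approximations of value functions have been used to avoid the curse of dimensionality under small-gain or decaying-sensitivity assumptions \cite{grune,sperl}, and \cite{sperl} names the influence of the graph as a topic for further study. We assume neither weak coupling nor decay, and obtain conditions on the graph that are necessary as well as sufficient. To our knowledge, no such characterization was known.

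Our tools have several origins. Solving a problem approximately by cutting a graph into small pieces is due to Lipton and Tarjan \cite{lipton}, and the term hyperfinite is Elek's \cite{elek}. Codes and locally generated pseudorandom distributions were built from expansion in \cite{sipser,mossel}, while \cite{baspin} showed that small separators limit quantum codes. Distributions with equal small marginals are a standard obstruction to separation by polynomials of low degree \cite{bogdanov}, and codes were used to obtain hard robust classification problems in \cite{degwekar}. Lemma~\ref{forster} adapts Forster's sign-rank argument \cite{forster} and uses a normalization due to Barthe \cite{barthe} and Forster. Adding noise to a code in order to defeat product functions is an idea of \cite{haramaty}. What we add is the construction on an arbitrary graph of bounded degree, its realization by a system that is safe with a margin independent of $N$, and the resulting characterization.

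\section{Preliminaries}
In this section, we introduce the networks, the certificates and the measures of their size. We fix integers $\Delta\geq2$ and $p\geq4$ and a horizon $T>0$. The letters $C$ and $c$ denote positive constants that depend only on $\Delta,p,T$ and may change between occurrences. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$.

Let $G$ be a graph on the nodes $1,\dots,N$, with $N\geq2$ and all degrees at most $\Delta$. Let $\Gamma_i$ consist of $i$ and its neighbors. Node $i$ has a state $\bm x_i\in\RR^p$, and the full state $\bm x\in\RR^n$, $n=pN$, has scalar coordinates $x_1,\dots,x_n$. The dynamics are
\begin{equation}\label{sys}
\dot{\bm x}_i=\bm f_i(\bm x,\bm d_i)=\bm f_{i,1}(\bm x)+\bm f_{i,2}(\bm x)\bm d_i(t),\qquad i=1,\dots,N.
\end{equation}
The disturbance $\bm d(\cdot)$ is any measurable function with values in $\mathcal D=\prod_i\mathcal D_i$, where each $\mathcal D_i$ is nonempty, compact and convex. The trajectory from $\bm x$ is denoted by $\bm\phi^{\bm d}_{\bm x}(\cdot)$. With $R=T+2$ and $\mathcal B=[-R,R]^n$, the safe set is
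\[
\mathcal S=\{\bm x\in\operatorname{int}\mathcal B\mid h(\bm x)<0\},\qquad h=\frac1N\sum_{i=1}^Nh_i .
\]

\begin{assumption}\label{assmp}
1) The functions $\bm f_i$ and $h_i$ depend on $\bm x$ only through the states of the nodes in $\Gamma_i$. 2) On $\mathcal B$, and for every $\bm d_i\in\mathcal D_i$, the function $h_i$ and each component of $\bm f_i(\cdot,\bm d_i)$ have absolute value at most $1$ and are $1$-Lipschitz in each scalar coordinate. 3) The initial set $\mathcal X_0\subseteq[-1,1]^n$ is nonempty and compact.
\end{assumption}

Trajectories from $\mathcal X_0$ satisfy $|x_k(t)|\leq1+t$ on $[0,T]$. Thus the box only serves to make $\mathcal S$ bounded, as required in \cite{li}.

\begin{definition}[Safety with a Margin]
A problem on $G$ is a tuple $(\bm f,\mathcal D,h,\mathcal X_0)$ satisfying Assumption~\ref{assmp}. For $\delta\in(0,1]$, it is $\delta$-safe if $h(\bm\phi^{\bm d}_{\bm x}(t))\leq-\delta$ for all $\bm x\in\mathcal X_0$, all disturbances and all $t\in[0,T]$.
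\end{definition}

\begin{definition}[Barrier Certificates \cite{li}]
A certificate is a continuously differentiable function $v\colon\RR^n\times[0,T]\to\RR$ with
\begin{equation}\label{barrier}
\begin{cases}
v(\cdot,0)<0&\text{on }\mathcal X_0,\\
v\geq0&\text{on }\partial\mathcal S\times[0,T],\\
\mathcal L^{\bm d}v:=\partial_tv+\nabla_{\bm x}v\cdot\bm f(\bm x,\bm d)\leq0&\text{on }\overline{\mathcal S}\times[0,T],\text{ for all }\bm d\in\mathcal D.
\end{cases}
\end{equation}
\end{definition}

\begin{definition}[Size of Certificates]
The order of $v$ is the least $k$ such that $v$ is a finite sum of functions, each depending on $t$ and on the states of at most $k$ nodes. The separation rank of $v$ is the least $r$ such that
\[
v(\bm x,t)=\sum_{l=1}^r\prod_{i=1}^Nv_{l,i}(\bm x_i,t)
\]
for some real functions $v_{l,i}$, and is infinite if there is no such $r$. A template is a linear space of real functions on $\RR^n\times[0,T]$. It is $\delta$-complete for $G$ if it contains a certificate for every $\delta$-safe problem on $G$.
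\end{definition}

We write $\ord_G(\delta)$ for the supremum, over all $\delta$-safe problems on $G$, of the least order of a certificate. We define $\rank_G(\delta)$ in the same way for the separation rank, and $\deg_G(\delta)$ for the degree of a polynomial certificate. Finally, $\dim_G(\delta)$ is the least dimension of a $\delta$-complete template.

\begin{remark}
The order of a polynomial is at most its degree, and its separation rank is at most its number of monomials. The factors $v_{l,i}$ may depend on the problem. Hence a lower bound on the separation rank applies to adaptively chosen monomials, tensor-product splines or isotropic Gaussians. A template is chosen before the problem is known, but its basis functions are arbitrary.
\end{remark}

\begin{definition}[Fragmentation Number]
For $\epsilon\in(0,1]$, $K_G(\epsilon)$ is the least integer $k\geq1$ such that, after deleting some set of at most $\epsilon N$ nodes from $G$, every connected component has at most $k$ nodes. A class of graphs is hyperfinite if $K_G(\epsilon)$ is bounded on the class for every $\epsilon$.
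\end{definition}

By \cite{li}, every $\delta$-safe problem has a certificate. We will show that $K_G$ governs all four measures of its worst-case size.

\section{Converse Theorem for Safety Verification of Networks}
In this section, we first construct small certificates, then prove lower bounds, and finally combine the two.

\subsection{Construction of Certificates}\label{sec:upper}
We extend $\bm f$ and the $h_i$ from $\mathcal B$ to $\RR^n$ by composing them with the projection onto $\mathcal B$. Parts 1) and 2) of Assumption~\ref{assmp} then hold on $\RR^n$.

Let $\nu_i\geq0$ be weights with $\sum_i\nu_i\leq2$ and $\nu_i\leq2\Delta\nu_j$ for adjacent $i,j$. Put
\[
\|\bm x\|=\sum_i\nu_i|\bm x_i|_1,\qquad\Lambda=2p\Delta(\Delta+1).
\]
Let $\tilde{\bm f}$ be a second vector field of the form \eqref{sys} that satisfies 1) and 2) on $\RR^n$, with trajectories $\tilde{\bm\phi}$. Then $\|\tilde{\bm f}\|\leq2p$, and $\tilde{\bm f}$ is $\Lambda$-Lipschitz for the seminorm $\|\cdot\|$. For a function $\tilde g$ that is $\Lambda$-Lipschitz for $\|\cdot\|$, define
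\begin{equation}\label{value}
W(\bm x,s)=\sup_{\bm d(\cdot)}\tilde g\big(\tilde{\bm\phi}^{\bm d}_{\bm x}(\max\{s,0\})\big)+2p\Lambda\min\{s,0\}.
\end{equation}
The following lemma, proved in Appendix A, smooths $W$ with errors that do not depend on $N$.

\begin{lemma}\label{smooth}
Let $\ell\geq1$ be an integer and $g\colon\RR^n\to\RR$. Suppose that $\|\bm f-\tilde{\bm f}\|\leq\Lambda/\ell$ and $|g-\tilde g|\leq\Lambda/\ell$ everywhere. Then there is a polynomial $u(\bm x,s)$ of degree at most $\ell$ in each variable such that, for $\bm x\in\mathcal B$, $|s|\leq T$ and $\bm d\in\mathcal D$,
\begin{equation}\label{uineq}
\begin{cases}
-\partial_su+\nabla_{\bm x}u\cdot\bm f(\bm x,\bm d)\leq C_1/\ell,\\
|u(\bm x,s)-g(\bm x)|\leq C_1(|s|+1/\ell),\\
u(\bm x,s)\leq\sup_{\bm d(\cdot)}g(\bm\phi^{\bm d}_{\bm x}(s))+C_1/\ell\quad\text{if }s\geq0,
\end{cases}
\end{equation}
where $C_1\geq1$ depends only on $\Delta,p,T$. If $W$ is a sum of locally Lipschitz functions, each depending on $s$ and on one of some given sets of nodes, then $u$ is a sum of polynomials with the same property.
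\end{lemma}

\begin{theorem}\label{upper}
Let $\delta\in(0,1]$ and $K=K_G(c\delta)$. There is a $\delta$-complete template for $G$ spanned by at most
\[
\exp\big(C\delta^{-2}(K+\log N)\big)
\]
monomials. Each of them involves at most $C\delta^{-2}K$ nodes and has degree at most $C(\delta^{-3}K+\log N)$.
\end{theorem}
\begin{proof}
Let $\ell=\lceil8C_1(T+1)/\delta\rceil$, and choose $c$ so that $c\delta\leq1/\ell$. Fix a set of at most $N/\ell$ nodes whose deletion leaves components of at most $K$ nodes. These components and the single deleted nodes are called blocks. Consider any $\delta$-safe problem on $G$.

\textbf{Step 1: Decoupling.} Define $\tilde{\bm f}_i$ and $\tilde h_i$ from $\bm f_i$ and $h_i$ by setting all states outside the block of $i$ to zero. This changes the functions of at most $(\Delta+1)N/\ell$ nodes. Hence Lemma~\ref{smooth} applies with $\nu_i=1/N$, $g=h$ and $\tilde g=\frac1N\sum_i\tilde h_i$. Since $\mathcal D$ is a product, the supremum in \eqref{value} splits over the blocks. Thus every monomial of $u$ involves $s$ and the states of at most one block.

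\textbf{Step 2: Time windows.} For $j=1,\dots,\ell$, let $I_j=[(j-1)T/\ell,\,jT/\ell]$ and
\[
v_j(\bm x,t)=u\Big(\bm x,\frac{jT}{\ell}-t\Big)+\frac\delta2-\frac{\delta t}{4T}.
\]
By \eqref{uineq}, $\delta$-safety and $C_1(T+1)/\ell\leq\delta/8$, we have $v_j(\cdot,0)\leq-\delta/4$ on $\mathcal X_0$ and $v_j\geq h$ on $\mathcal B\times I_j$. On all of $\mathcal B\times[0,T]$, we have $\mathcal L^{\bm d}v_j\leq0$ and $|v_j|\leq C_2:=2+C_1(T+1)$.

\textbf{Step 3: Assembly.} Let $m=\lceil4C_2\delta^{-1}\log(4\ell)\rceil$, $m'=\lceil2R\log(8n)\rceil$ and
\[
v=\sum_{j=1}^\ell\Big(1+\frac{v_j}{C_2}\Big)^m+\sum_{k=1}^n\sum_{\pm}\Big(\frac{2T+2\pm x_k-t}{2R}\Big)^{m'}-1 .
\]
On $\mathcal B\times[0,T]$, every expression in parentheses is nonnegative and has nonpositive derivative $\mathcal L^{\bm d}$. Hence $\mathcal L^{\bm d}v\leq0$. On $\mathcal X_0\times\{0\}$, the two sums are at most $\ell e^{-m\delta/(4C_2)}\leq1/4$ and $2ne^{-m'/(2R)}\leq1/4$, so $v<0$. At a point of $\partial\mathcal S$, either $h=0$ or some $|x_k|=R$. In both cases, at every time some term is at least $1$, so $v\geq0$. Therefore $v$ is a certificate.

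There are at most $N(\ell+1)^{pK+1}$ monomials in $t$ and the states of one block with degree at most $\ell$ in each variable. The function $v$ lies in the span of all products of $m$ of them, together with the monomials in $(x_k,t)$ of degree at most $m'$, $k=1,\dots,n$. This span does not depend on the problem. The stated bounds follow from $\ell\leq C/\delta$, $m\log(\ell+1)\leq C\delta^{-2}$ and $m'\leq C\log N$.
\end{proof}

\begin{remark}
The certificate is built from at most $N$ independent value functions, each in at most $pK$ state variables. No Hamilton--Jacobi equation of the whole network is involved.
\end{remark}

\subsection{Lower Bounds}
Throughout this subsection, $\epsilon\in(0,1]$ and $K=K_G(\epsilon)\geq2$. Let $\alpha=\epsilon/(2\Delta)$, and let $q$ be a prime between $2^{\Delta+15}\alpha^{-3}$ and twice that number. Put
\[
\eta=\alpha/q,\qquad\rho=\eta/40,\qquad\kappa=\rho/q^2 .
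\]
Then $\kappa\geq c\epsilon^{10}$. We assume that $\kappa\epsilon N\geq4$, which holds when $N\geq C\epsilon^{-11}$.

For a set $U$ of nodes of a graph $H$, let $\partial_HU$ be the set of nodes of $H$ outside $U$ that have a neighbor in $U$. We call $U$ \emph{expanding} if it is nonempty and $|\partial_HU|\geq\alpha|U|$. We identify an induced subgraph with its node set.

\begin{lemma}\label{core}
There is an induced subgraph $H$ of $G$ with $M\geq\max\{K,\epsilon N/2\}$ nodes in which every nonempty set of fewer than $K$ nodes is expanding. Moreover, $H$ has a partition into $H_1$ and $H_2$, each with at least $M/(\Delta+1)$ nodes, such that every nonempty subset of $H_1$ or of $H_2$ is expanding.
\end{lemma}
\begin{proof}
Start with $H=G$. As long as there is a nonempty, non-expanding set $U$ with $|U|<K$, remove $U\cup\partial_HU$ from $H$. The removed boundaries contain at most $\alpha N\leq\epsilon N/2$ nodes in total, and no edge joins two different removed sets $U$. Deleting these boundaries and the final $H$ from $G$ therefore leaves components with fewer than $K$ nodes. By the definition of $K$, this deletes more than $\epsilon N$ nodes, so $M>\epsilon N/2$. The set $H$ itself is not expanding, so $M\geq K$.

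Since $K\geq2$, no node of $H$ is isolated. Take for $H_1,H_2$ the classes of a proper two-coloring of a maximal spanning forest. Every node then has a neighbor in the other class. So a subset $U$ of one class has at least $|U|/\Delta$ neighbors in the other, which gives both remaining claims.
\end{proof}

Note that $\kappa M\geq2$. We now construct a random linear code $\mathcal C\subseteq\FF_q^H$. Independently for each $j\in H$, let $\bm g_j=\bm0$ with probability $\eta$, and otherwise let $\bm g_j$ be uniform among the vectors supported in $\Gamma_j\cap H$. Let $\mathcal C_0$ be the span of the $\bm g_j$, and let $\perp$ denote the dual code. Call a node \emph{bad} if it lies in the support $U$ of some word of $\mathcal C_0^\perp$, where $U$ is expanding and $U\cup\partial_HU$ is connected. With $\bm e_j$ the unit vectors, define
\[
\mathcal C=\mathcal C_0+\operatorname{span}\{\bm e_j\mid j\text{ is bad}\},\qquad\mathcal C^\pm=\mathcal C+\bm a^\pm,
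\]
where $\bm a^-,\bm a^+\in\FF_q^H$ are uniform and independent of each other and of the $\bm g_j$. An outcome $((\bm g_j),\bm a^-,\bm a^+)$ is \emph{good} if every word of $\mathcal C^-$ differs from every word of $\mathcal C^+$ in more than $\rho M$ entries.

\begin{lemma}\label{code}
1) For every outcome, no word of $\mathcal C^\perp$ has expanding support. 2) For every $\bm\chi\neq\bm0$, $\PP(\bm\chi\in\mathcal C^\perp)\leq(2/q)^K$. 3) The outcome is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
1) Suppose that $\bm\chi\in\mathcal C^\perp$ has expanding support $U$. The components of $U\cup\partial_HU$ have the form $U_l\cup\partial_HU_l$, where the $U_l$ partition $U$ and the $\partial_HU_l$ partition $\partial_HU$. Hence some $U_l$ is expanding. Let $\bm\chi'$ equal $\bm\chi$ on $U_l$ and vanish elsewhere. If $j\in U_l\cup\partial_HU_l$, then $\bm\chi'\cdot\bm g_j=\bm\chi\cdot\bm g_j=0$. For all other $j$, the supports of $\bm\chi'$ and $\bm g_j$ are disjoint. Thus $\bm\chi'\in\mathcal C_0^\perp$, and the nodes of $U_l$ are bad. But $\bm\chi$ vanishes at bad nodes, a contradiction.

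2) Let $\bm\chi$ have support $U$. For $j\in U\cup\partial_HU$, the events $\bm\chi\cdot\bm g_j=0$ are independent and have probability $\eta+(1-\eta)/q$. Therefore
\begin{equation}\label{orth}
\PP(\bm\chi\in\mathcal C_0^\perp)\leq\Big(\frac{1+\alpha}{q}\Big)^{|U|+|\partial_HU|}.
\end{equation}
This proves the claim when $|U|\geq K$. When $|U|<K$, the probability is zero by 1).

3) Fix $i\in H$. There are at most $\binom{s+b}{b}2^{\Delta b}$ sets $U\ni i$ with $|U|=s$, $|\partial_HU|=b$ and $U\cup\partial_HU$ connected. To see this, run a breadth-first search of $U\cup\partial_HU$ from $i$, taking neighbors in a fixed order. For each visited node, record whether it lies in $U$. If it does not, record also which of its neighbors lie in $U\cup\partial_HU$. All neighbors of a node of $U$ lie in this set, so the record allows the search to be replayed and determines $U$.

Up to scalar multiples, at most $q^{s-1}$ words have support $U$. If $\alpha s\leq b$, then by \eqref{orth} the probability that one of them lies in $\mathcal C_0^\perp$ is at most $q^{-1}(2e/q)^b$. Moreover,
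\[
\sum_{s\leq b/\alpha}\binom{s+b}{b}\leq\binom{\lfloor b/\alpha\rfloor+b+1}{b+1}\leq\Big(\frac{2e}{\alpha}\Big)^{b+1}.
\]
By the choice of $q$, it follows that
\[
\PP(i\text{ is bad})\leq\frac{2e}{\alpha q}\sum_{b\geq1}\Big(\frac{2^{\Delta+2}e^2}{\alpha q}\Big)^b\leq\frac{2^{\Delta+9}}{\alpha^2q^2}\leq\frac{\eta}{64}.
\]
By Markov's inequality, more than $\eta M/4$ nodes are bad with probability at most $1/16$. By Chebyshev's inequality, fewer than $\eta M/2$ of the $\bm g_j$ vanish with probability at most $4/(\eta M)\leq1/16$. So, with probability at least $7/8$, we have $\dim\mathcal C\leq M-\eta M/4=M-10\rho M$.

A Hamming ball of radius $\rho M$ has at most $(eq/\rho)^{\rho M}\leq q^{3\rho M}$ points. Given such a $\mathcal C$, the uniform vector $\bm a^+-\bm a^-$ is therefore within distance $\rho M$ of $\mathcal C$ with probability at most $q^{-7\rho M}\leq1/8$.
\end{proof}

Next, we turn the code into a system. We write the state of node $i$ as $(\theta_i,z_i,y_i)\in\RR\times\RR\times\mathbb C$, consisting of a clock, a register and an accumulator. The other $p-4$ coordinates stay zero. Let
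\[
\tau=\min\{T,1\}/5,\qquad\sigma=\tau^2/(8q^2),\qquad\omega=e^{2\pi\mathrm i/q}.
\]
For a word $\bm w\in\FF_q^H$ and a set $E\subseteq H$ of erased nodes, let $\bm Y(\bm w,E)\in\mathbb C^N$ have the entries $\omega^{w_i}$ on $H\setminus E$ and $0$ elsewhere. Let $\bm x(\bm w,E)$ be the state with all clocks equal to $3\tau$, all registers equal to $0$, and $\bm y=\sigma\bm Y(\bm w,E)$. These states do not depend on the outcome.

\begin{lemma}\label{realize}
For every good outcome, there is a $c\epsilon^{23}$-safe problem on $G$ with $\mathcal X_0=\{\bm0\}$, $\mathcal D_i=[-1,1]^3$, a convex quadratic $h$, and a polynomial $\bm f$ whose degree is bounded in terms of $\epsilon,\Delta,T$, such that every certificate $v$ satisfies
\begin{equation}\label{sign}
\begin{cases}
v(\bm x(\bm w,E),3\tau)<0&\text{if }\bm w\in\mathcal C^-,\\
v(\bm x(\bm w,E),3\tau)\geq0&\text{if }\bm w\in\mathcal C^+,
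\end{cases}
\qquad\text{whenever }|E|\leq2\kappa M.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: The system.} Let $\Sigma=\FF_q\times\FF_q\times\{0,1\}$. For a seed $\bm s=(s_j^1,s_j^2,s_j^3)_{j\in H}\in\Sigma^H$, put
\[
\bm\Phi^\pm(\bm s)=\bm Y\Big(\bm a^\pm+\sum_{j\in H}s_j^1\bm g_j+\sum_{j\text{ bad}}s_j^2\bm e_j,\ \{j\mid s_j^3=1\}\Big).
\]
The range of $\bm\Phi^\pm$ is $\mathcal Y^\pm=\{\bm Y(\bm w,E)\mid\bm w\in\mathcal C^\pm,\ E\subseteq H\}$, which contains $\bm0$.

Identify $\Sigma$ with the points $l\tau/(2q^2)$, $l=1,\dots,2q^2$. Extend $\bm\Phi^\pm$ to all register vectors $\bm z$ by piecewise multilinear interpolation, constant in each variable beyond the extreme points and independent of the registers outside $H$. Then $\bm\Phi^\pm(\bm z)\in\operatorname{conv}\mathcal Y^\pm$. The entry $\Phi_i^\pm$ depends only on the registers in $\Gamma_i$, has modulus at most $1$, and is $4q^2/\tau$-Lipschitz in each register.

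Let $\beta$ be the symmetric tent function with support $[0,\tau]$ and integral $1$. It has height $2/\tau$ and slopes $\pm4/\tau^2$. Define
\[
\Psi_i=\sigma\big(\beta(\theta_i-\tau)\,\Phi_i^-(\bm z)+\beta(\theta_i-4\tau)\,\Phi_i^+(\bm z)\big).
\]
Then $|\Psi_i|\leq1/2$, and $\Psi_i$ is $1$-Lipschitz in each of its at most $\Delta+2$ variables. Put
\[
\delta_0=\kappa\sigma^2\epsilon/R^2\geq c\epsilon^{23},\qquad\zeta=\delta_0/(4R).
\]
Let $\hat\Psi_i$ be a tensor-product Bernstein polynomial of $\Psi_i$ with $|\hat\Psi_i-\Psi_i|\leq\zeta$ on $\mathcal B$. Degree $C\zeta^{-2}$ suffices, and the Bernstein operator preserves both the uniform bound and the coordinatewise Lipschitz constants \cite{devore}. The problem is
\begin{equation}\label{hard}
\begin{gathered}
\dot\theta_i=1,\qquad\dot z_i=d_{i,1},\qquad\dot y_i=\hat\Psi_i+\zeta(d_{i,2}+\mathrm i\,d_{i,3}),\\
h_i=\frac{|y_i|^2-\Theta/N}{2R^2},\qquad\Theta=\sigma^2M(4-8\kappa).
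\end{gathered}
\end{equation}
It satisfies Assumption~\ref{assmp}, and $h<0$ means $|\bm y|^2<\Theta$.

\textbf{Step 2: The margin.} Along a trajectory from $\bm0$, every clock equals $t$. Let $\bar{\bm y}(t)$ be the integral of $\bm\Psi$ along the trajectory over $[0,t]$. Since $\beta\geq0$ has integral $1$ and $\bm0\in\mathcal Y^\pm$,
\[
\bar{\bm y}(t)/\sigma\in\operatorname{conv}\mathcal Y^-+\operatorname{conv}\mathcal Y^+=\operatorname{conv}(\mathcal Y^-+\mathcal Y^+).
\]
Consider a vector $\bm Y(\bm w^-,E^-)+\bm Y(\bm w^+,E^+)$ in $\mathcal Y^-+\mathcal Y^+$. Its entries in $H$ have squared modulus at most $4$. At each of the more than $\rho M$ nodes with $w_i^-\neq w_i^+$, the squared modulus is at most $\max\{1,4\cos^2(\pi/q)\}\leq4-16/q^2$. By convexity, $|\bar{\bm y}(t)|^2\leq\sigma^2M(4-16\kappa)$. Each real coordinate of $\bm y(t)-\bar{\bm y}(t)$ has absolute value at most $2\zeta T$. Hence, for $t\in[0,T]$,
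\[
h(\bm x(t))\leq-\frac{4\kappa\sigma^2M}{R^2N}+4\zeta T\leq-2\delta_0+\delta_0=-\delta_0 .
\]

\textbf{Step 3: The signs.} The inputs $d_{i,2},d_{i,3}$ can cancel the approximation error. We always choose them in this way, so that $\dot{\bm y}=\bm\Psi$.

Let $\bm w\in\mathcal C^-$, and choose a seed with $\bm\Phi^-(\bm s)=\bm Y(\bm w,E)$. Starting from $\bm0$, move the registers to $\bm s$ during $[0,\tau]$, hold them during $[\tau,2\tau]$, and return them to zero during $[2\tau,3\tau]$. The trajectory stays in $\mathcal S$ by Step 2 and ends at $\bm x(\bm w,E)$. Since $v$ does not increase along it, the first inequality in \eqref{sign} follows.

Let $\bm w\in\mathcal C^+$, and choose a seed with $\bm\Phi^+(\bm s)=\bm Y(\bm w,E)$. The state $\bm x(\bm w,E)$ lies in $\mathcal S$, because $\sigma^2M<\Theta$. Starting there at time $3\tau$, move the registers to $\bm s$ during $[3\tau,4\tau]$ and hold them during $[4\tau,5\tau]$. Then $\bm y(5\tau)=2\sigma\bm Y(\bm w,E)$, so $|\bm y(5\tau)|^2=4\sigma^2(M-|E|)\geq\Theta$. Thus the trajectory meets $\partial\mathcal S$ by time $5\tau\leq T$. At the first such time we have $v\geq0$, and $v$ has not increased until then. This gives the second inequality.
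\end{proof}

It remains to show that \eqref{sign} forces $v$ to be complex. We use the following form of Forster's argument \cite{forster}, whose proof is in Appendix A.

\begin{lemma}\label{forster}
Let $\mu^-,\mu^+$ be probability distributions on a finite set $\Omega_1\times\Omega_2$ with the same marginals $\mu_1,\mu_2$. Suppose that every point has $\mu_1$-probability at most $\gamma$, and that all real functions $F_1$ on $\Omega_1$ and $F_2$ on $\Omega_2$ satisfy
\begin{equation}\label{mix}
\big|\EE_{\mu^\pm}[F_1F_2]-\EE_{\mu_1}[F_1]\,\EE_{\mu_2}[F_2]\big|\leq\gamma\,\|F_1\|_{L^2(\mu_1)}\|F_2\|_{L^2(\mu_2)} .
\end{equation}
If $\bm F_1\colon\Omega_1\to\RR^r$ and $\bm F_2\colon\Omega_2\to\RR^r$ are such that $\bm F_1\cdot\bm F_2$ is negative on the support of $\mu^-$ and nonnegative on the support of $\mu^+$, then $r+1\geq1/(3\gamma)$.
\end{lemma}

\begin{theorem}\label{lower}
Let $\epsilon\in(0,1]$, $N\geq C\epsilon^{-11}$ and $K=K_G(\epsilon)\geq2$. There is a nonempty finite family of $c\epsilon^{23}$-safe problems on $G$, of the polynomial form described in Lemma~\ref{realize}, such that:
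\begin{enumerate}
\item every certificate of every member has order at least $K$;
\item every certificate of every member has separation rank at least $\frac13\exp(c\epsilon^{10}K)-1$;
\item every template that contains a certificate for each member has dimension at least $2^K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The family consists of the problems of Lemma~\ref{realize} for all good outcomes. Let $|\bm\chi|_0$ be the size of the support of $\bm\chi$. By Lemmas~\ref{core} and~\ref{code},
\begin{equation}\label{dual}
\bm\chi\in\mathcal C^\perp\setminus\{\bm0\}\quad\Longrightarrow\quad|\bm\chi|_0\geq K,\quad\bm\chi_{H_1}\neq\bm0,\quad\bm\chi_{H_2}\neq\bm0 .
\end{equation}
If no nonzero dual word is supported in a set $U$, then $\mathcal C$ projects onto $\FF_q^U$. The restriction to $U$ of a uniform word of $\mathcal C^\pm$ is then uniform. We also use the Fourier expansion $F(\bm w)=\sum_{\bm\chi}\hat F(\bm\chi)\omega^{\bm\chi\cdot\bm w}$, for which
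\begin{equation}\label{poisson}
\frac1{|\mathcal C|}\sum_{\bm w\in\mathcal C^\pm}F(\bm w)=\sum_{\bm\chi\in\mathcal C^\perp}\hat F(\bm\chi)\,\omega^{\bm\chi\cdot\bm a^\pm}.
\end{equation}

1) If $v$ has order less than $K$, then each term of $v(\bm x(\bm w,\emptyset),3\tau)$ has the same average over $\mathcal C^-$ as over $\mathcal C^+$. This contradicts \eqref{sign}.

2) Fix a good outcome. For $l=1,2$, let $E_l$ be the set of nodes obtained in $\lceil\kappa|H_l|\rceil$ independent uniform draws from $H_l$. Then $E=E_1\cup E_2$ has at most $\kappa M+2\leq2\kappa M$ nodes. Independently, let $\bm w$ be uniform in $\mathcal C^\pm$. Let $\mu^\pm$ be the joint law of the restrictions of $\bm Y(\bm w,E)$ to $H_1$ and to $H_2$. We verify the hypotheses of Lemma~\ref{forster} with $\gamma=e^{-\kappa K/2}$.

By \eqref{dual}, $\bm w_{H_l}$ is uniform, so $\mu^-$ and $\mu^+$ have the same marginals. Since $|E_1|\leq2\kappa M\leq|H_1|/2$ and $|H_1|\geq K/(\Delta+1)$, every point has $\mu_1$-probability at most $q^{-|H_1|/2}\leq\gamma$.

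Let $F_l$ be a real function of the restriction to $H_l$. For fixed $E_l$, it is a function $F_{l,E_l}$ of $\bm w_{H_l}$. Let $F_l^*$ be the average of $F_{l,E_l}$ over $E_l$. The coefficient $\hat F_{l,E_l}(\bm\chi)$ vanishes unless $E_l$ misses the support of $\bm\chi$, which happens with probability at most $e^{-\kappa|\bm\chi|_0}$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_{\bm\chi\in\FF_q^{H_l}}e^{\kappa|\bm\chi|_0}\,|\hat F_l^*(\bm\chi)|^2\leq\sum_{\bm\chi\in\FF_q^{H_l}}\EE\,|\hat F_{l,E_l}(\bm\chi)|^2=\|F_l\|^2_{L^2(\mu_l)} .
\]
By \eqref{poisson},
\[
\EE_{\mu^\pm}[F_1F_2]=\sum_{\bm\chi\in\mathcal C^\perp}\hat F_1^*(\bm\chi_{H_1})\,\hat F_2^*(\bm\chi_{H_2})\,\omega^{\bm\chi\cdot\bm a^\pm}.
\]
The term $\bm\chi=\bm0$ is the product of the means. By \eqref{dual}, both restriction maps are injective on $\mathcal C^\perp$, and all other terms have $|\bm\chi_{H_1}|_0+|\bm\chi_{H_2}|_0\geq K$. A second application of the Cauchy--Schwarz inequality yields \eqref{mix}.

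If $v$ has separation rank $r$, grouping its factors gives $v(\bm x(\bm w,E),3\tau)=\bm F_1\cdot\bm F_2$, where $\bm F_l\in\RR^r$ depends only on the restriction of $\bm Y(\bm w,E)$ to $H_l$. By \eqref{sign} and Lemma~\ref{forster}, $r+1\geq\frac13e^{\kappa K/2}$.

3) Now let $\Omega_1=\FF_q^H$, and let $\Omega_2$ be the set of good outcomes with the conditional law $\mu_2$. To obtain $\mu^\pm$, draw an outcome from $\mu_2$ and then a uniform word of its coset $\mathcal C^\pm$. Adding the same vector to $\bm a^-$ and $\bm a^+$ preserves $\mu_2$, so the marginal $\mu_1$ is uniform in both cases.

For a real function $F_1$ on $\Omega_1$, let $m^\pm$ be its average over $\mathcal C^\pm$ minus its average over $\Omega_1$. Before conditioning, \eqref{poisson}, the uniformity of $\bm a^\pm$ and Lemma~\ref{code} give
\[
\EE\,|m^\pm|^2=\sum_{\bm\chi\neq\bm0}\PP(\bm\chi\in\mathcal C^\perp)\,|\hat F_1(\bm\chi)|^2\leq(2/q)^K\|F_1\|^2_{L^2(\mu_1)} .
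\]
Conditioning on a good outcome at most doubles the left-hand side. The left-hand side of \eqref{mix} equals $|\EE_{\mu_2}[m^\pm F_2]|$. Hence \eqref{mix} holds with $\gamma=\sqrt2\,(2/q)^{K/2}$, which is at least $q^{-M}$.

Suppose that a template with basis $\psi_1,\dots,\psi_r$ certifies every member. Let $\bm F_1(\bm w)$ have the entries $\psi_l(\bm x(\bm w,\emptyset),3\tau)$. Let $\bm F_2$ assign to each good outcome the coefficient vector of a certificate. By \eqref{sign} and Lemma~\ref{forster}, $r+1\geq(q/2)^{K/2}/(3\sqrt2)\geq2^K+1$, since $q\geq2^{17}$.
\end{proof}

\subsection{Necessary and Sufficient Conditions}
We can now state the main result. The constants implied in it may depend on $\delta$ or $\epsilon$ and on the class, but not on the graph.

\begin{theorem}\label{main}
Let $\mathcal G$ be a class of graphs with degrees at most $\Delta$.
\begin{enumerate}
\item The quantity $\ord_G(\delta)$ is bounded on $\mathcal G$ for every $\delta\in(0,1]$ if and only if $\mathcal G$ is hyperfinite.
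\item The following statements about $G\in\mathcal G$ are equivalent:
\begin{enumerate}
\item $K_G(\epsilon)=O(\log N)$ for every $\epsilon\in(0,1]$;
\item $\dim_G(\delta)\leq N^{O(1)}$ for every $\delta\in(0,1]$;
\item $\rank_G(\delta)\leq N^{O(1)}$ for every $\delta\in(0,1]$;
\item $\deg_G(\delta)=O(\log N)$ for every $\delta\in(0,1]$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{upper}, hyperfiniteness implies bounded order, and (a) implies (b), (c) and (d). Conversely, fix $\epsilon$, and let $\delta=c\epsilon^{23}$ and $K=K_G(\epsilon)$. If Theorem~\ref{lower} does not apply to $G$, then $K\leq\max\{1,C\epsilon^{-11}\}$. Otherwise,
\[
\deg_G(\delta)\geq\ord_G(\delta)\geq K,\quad\dim_G(\delta)\geq2^K,\quad\rank_G(\delta)\geq\tfrac13e^{c\epsilon^{10}K}-1 .
\]
Hence bounded order implies bounded $K$, and each of (b), (c), (d) implies $K=O(\log N)$.
\end{proof}

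\begin{remark}[Other Barrier Conditions]
The proof of \eqref{sign} uses only three properties of the set $\{v<0\}$. It contains $\mathcal X_0\times\{0\}$, trajectories do not leave it while they are in $\overline{\mathcal S}$, and it misses $\partial\mathcal S\times[0,T]$. Theorem~\ref{lower} therefore holds for every function with these properties, even a discontinuous one. In particular, it is unaffected by replacing the last condition in \eqref{barrier} with $\mathcal L^{\bm d}v\leq\lambda v$, whether $\lambda$ is a constant as in \cite{li} or a continuous function of $(\bm x,t,\bm d)$.
\end{remark}

\begin{remark}[The Role of Disturbances]
Over a finite horizon, the influence of one node on another decays with their distance on every graph of bounded degree. The worst disturbance, however, is the solution of a global optimization problem. In \eqref{hard}, it writes a seed, lets the network encode it, and erases it again. Without disturbances the dependence on the graph disappears, as Proposition~\ref{nodist} in Appendix B shows.
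\end{remark}

\section{Examples}
In this section, we apply the bounds to two kinds of topologies.

\begin{example}[Planar Graphs and Grids]
Planar graphs satisfy $K_G(\epsilon)=O(\epsilon^{-2})$ \cite{lipton}. Hence every $\delta$-safe problem on a planar graph of bounded degree has a polynomial certificate of order at most $C\delta^{-4}$, regardless of $N$. This includes binary trees, whose neighborhoods grow exponentially.

Let $G$ be the grid $\{1,\dots,L\}^k$, with $\Delta=2k$. For $1/L\leq\epsilon\leq1/2$,
\[
(4\epsilon)^{-k}\leq K_G(\epsilon)\leq(k/\epsilon)^k .
\]
For the upper bound, delete the nodes that have a coordinate divisible by $\lceil k/\epsilon\rceil$. For the lower bound, a component of $s$ nodes has at least $2ks^{1-1/k}$ boundary edges in $\mathbb Z^k$ by the Loomis--Whitney inequality. The components contain at least $N/2$ nodes and have at most $2k(\epsilon+1/L)N$ boundary edges in total. Thus, for small $\delta$ and $L\geq C\delta^{-11/23}$,
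\[
c\,\delta^{-k/23}\leq\ord_G(\delta)\leq C\delta^{-k-2},\qquad\dim_G(\delta)\geq\exp(c\,\delta^{-k/23}).
\]
In particular, even on paths, the dimension of complete templates cannot be polynomial in $N$ and $1/\delta$ jointly.
\end{example}

\begin{example}[Expanders]
Fix $\lambda\in(0,1]$, and suppose that $|\partial_GU|\geq\lambda|U|$ whenever $|U|\leq N/2$. Then $K_G(\lambda/5)\geq N/4$. Otherwise, some union of components would have between $N/4$ and $N/2$ nodes and at most $\lambda N/5$ neighbors. Hence there is a margin $\delta>0$, independent of $N$, for which, as $N\to\infty$,
\[
\ord_G(\delta),\ \deg_G(\delta)=\Theta(N),\qquad\rank_G(\delta),\ \dim_G(\delta)=e^{\Theta(N)}.
\]

The lower bound extends to shallow neural networks with weights of limited precision. Let $v=\sum_{l=1}^r\varphi_l(\bm k_l\cdot\bm x,t)$ certify a problem of Lemma~\ref{realize}, where the $\varphi_l$ are arbitrary and the $\bm k_l$ are integer vectors with entries of absolute value at most $B$. On the states $\bm x(\bm w,E)$, group the nodes of $H_1$ by the value of $y_i$. This shows that their contribution to $\bm k_l\cdot\bm x$ takes at most $(2NB+1)^{2q}$ values. Splitting each neuron according to this value, we can write $v=\bm F_1\cdot\bm F_2$ as in part 2) of the proof of Theorem~\ref{lower}. Hence
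\[
r\,(2NB+1)^{2q}\geq\tfrac13e^{\kappa N/8}-1 .
\]
Since $q$ and $\kappa$ do not depend on $N$, weights of $o(N)$ bits require exponentially many neurons.
\end{example}

\section{Conclusion}
For perturbed networks of bounded degree with an averaged safety constraint, this paper characterizes the topologies on which the finite-time converse theorem holds, at every fixed margin, with certificates of bounded order, logarithmic degree or polynomial separation rank, or with templates of polynomial dimension. In each case the criterion is the growth of the fragmentation number.

The lower bounds are worst-case statements, and they do not cover deep networks or certificates made of several functions. For an individual graph, the upper and lower bounds involve $K_G$ at the arguments $c\delta$ and $C\delta^{1/23}$, and we have not tried to optimize this exponent. Narrowing this gap, and identifying classes of dynamics that have small certificates on expanders, are natural next steps.

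\section*{Appendix A}

\textbf{The proof of Lemma \ref{smooth}:}
\begin{proof}
By Gr\"onwall's inequality, $W(\cdot,s)$ is $C$-Lipschitz for $\|\cdot\|$ when $|s|\leq2R$. Along the trajectories of $\tilde{\bm f}$, the function $\tilde g$ changes at rate at most $2p\Lambda$, so $W$ is $2p\Lambda$-Lipschitz in $s$. Thus, almost everywhere on $[-2R,2R]^{n+1}$,
\begin{equation}\label{grad}
|\partial_sW|\leq C,\qquad|\partial_{x_k}W|\leq C\nu_i\quad\text{if }x_k\text{ belongs to node }i .
\end{equation}
For constant $\bm d$, the map $t\mapsto W(\tilde{\bm\phi}^{\bm d}_{\bm x}(t),s-t)$ is nonincreasing on $t\geq0$. For $t\leq s$ this follows by concatenating disturbances, and for $t\geq s$ it follows from the rate bound. Hence, wherever $W$ is differentiable,
\begin{equation}\label{hj}
-\partial_sW+\nabla_{\bm x}W\cdot\tilde{\bm f}(\bm x,\bm d)\leq0\qquad\text{for all }\bm d\in\mathcal D .
\end{equation}

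The Jackson kernel \cite{devore} provides a probability density on $[-\pi,\pi]$ that is an even trigonometric polynomial of degree at most $\ell$ and has first absolute moment at most $C/\ell$. Let $\xi_1,\dots,\xi_{n+1}$ be independent with this density, and write $x_{n+1}=s$. For $(\bm x,s)\in[-R,R]^{n+1}$, let $x_k=2R\cos\vartheta_k$ with $\vartheta_k\in[\pi/3,2\pi/3]$. Define
\[
X_k=2R\cos(\vartheta_k+\xi_k),\qquad\bm X=(X_1,\dots,X_n),\qquad u(\bm x,s)=\EE\,W(\bm X,X_{n+1}).
\]
In each $\vartheta_k$, this expectation is an even trigonometric polynomial of degree at most $\ell$. So $u$ is a polynomial of degree at most $\ell$ in each variable. The map $W\mapsto u$ is linear and introduces no new variables, which proves the last claim of the lemma.

Since $\EE|X_k-x_k|\leq C/\ell$, we have $\EE\|\bm X-\bm x\|\leq C/\ell$ and $|u-W|\leq C/\ell$. Together with $|W(\bm x,s)-\tilde g(\bm x)|\leq2p\Lambda|s|$, this gives the second inequality in \eqref{uineq}. Gr\"onwall's inequality gives $\|\bm\phi^{\bm d}_{\bm x}(s)-\tilde{\bm\phi}^{\bm d}_{\bm x}(s)\|\leq C/\ell$ for $s\in[0,T]$, and the third inequality follows.

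The law of $(\bm X,X_{n+1})$ is absolutely continuous, so we may differentiate under the expectation:
\[
\partial_{x_k}u(\bm x,s)=\EE\Big[\partial_{x_k}W(\bm X,X_{n+1})\,\frac{\sin(\vartheta_k+\xi_k)}{\sin\vartheta_k}\Big].
\]
The quotient differs from $1$ by at most $2|\xi_k|$. We use \eqref{grad} and $\sum_i\nu_i\leq2$, and then \eqref{hj} at $(\bm X,X_{n+1})$, to obtain
\begin{align*}
-\partial_su+\nabla_{\bm x}u\cdot\bm f(\bm x,\bm d)
&\leq\EE\big[-\partial_sW+\nabla_{\bm x}W\cdot\bm f(\bm x,\bm d)\big]+C/\ell\\
&\leq C\,\EE\|\bm f(\bm x,\bm d)-\tilde{\bm f}(\bm X,\bm d)\|+C/\ell\leq C/\ell,
\end{align*}
where the derivatives of $W$ are evaluated at $(\bm X,X_{n+1})$. This is the first inequality in \eqref{uineq}.
\end{proof}

\textbf{The proof of Lemma \ref{forster}:}
\begin{proof}
Let $k=r+1$. We may assume that $\gamma<1/k$, so that $|\Omega_1|>k$. Append the entry $1$ to $\bm F_1$ and a small positive constant to $\bm F_2$. Both sign conditions become strict, and all vectors are nonzero. After a small perturbation of $\bm F_1$, its values at any $k$ points are linearly independent. We normalize them to unit length.

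\textbf{Step 1: Normalization.} We show that $\Xi(P)=\EE_{\mu_1}\log(\bm F_1^\top P\bm F_1)$ attains a minimum over the positive definite matrices with $\det P=1$. By linear independence and compactness, there is $c_0\in(0,1)$, depending on $\bm F_1$, with the following property. For every subspace of dimension $j\geq1$, the projection of $\bm F_1$ on it is shorter than $c_0$ at no more than $k-j$ points of $\Omega_1$.

Let $\lambda_1\geq\dots\geq\lambda_k$ be the eigenvalues of $P$. Let $J$ be the least $j$ for which the projection of $\bm F_1$ on the span of the first $j$ eigenvectors has length at least $c_0$. Then $\bm F_1^\top P\bm F_1\geq c_0^2\lambda_J$ and $\mu_1(J\leq j)\geq1-(k-j)\gamma$. Summation by parts and $\sum_j\log\lambda_j=0$ give
\[
\EE_{\mu_1}\log\lambda_J=\sum_{j<k}\Big(\mu_1(J\leq j)-\frac jk\Big)\log\frac{\lambda_j}{\lambda_{j+1}}\geq\Big(\frac1k-\gamma\Big)\log\frac{\lambda_1}{\lambda_k}.
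\]
Thus $\Xi$ has compact sublevel sets and a minimizer $P$. The Lagrange condition says that $\EE_{\mu_1}[\bm F_1\bm F_1^\top/(\bm F_1^\top P\bm F_1)]$ is a multiple of $P^{-1}$. Multiplying by $P$ and taking the trace shows that the multiple is $1/k$.

Replace $\bm F_1$ by $P^{1/2}\bm F_1$ and $\bm F_2$ by $P^{-1/2}\bm F_2$, and normalize both to unit length. The signs of $Q=\bm F_1\cdot\bm F_2$ are unchanged, $|Q|\leq1$, and $\EE_{\mu_1}[\bm F_1\bm F_1^\top]=I/k$.

\textbf{Step 2: Comparison of moments.} By summing over coordinates and using the Cauchy--Schwarz inequality, \eqref{mix} extends to inner products of vector-valued functions. Applied to $\bm F_1$ and $\bm F_2$, it gives $|\EE_{\mu^+}Q-\EE_{\mu^-}Q|\leq2\gamma$. Applied to $\bm F_1\bm F_1^\top$ and $\bm F_2\bm F_2^\top$, which have unit Frobenius norm, it gives $\EE_{\mu^-}Q^2\geq1/k-\gamma$. Therefore
\[
\frac1k-\gamma\leq\EE_{\mu^-}Q^2\leq-\EE_{\mu^-}Q\leq-\EE_{\mu^+}Q+2\gamma\leq2\gamma .\qedhere
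\]
\end{proof}

\section*{Appendix B}
The following result rests on a standard finite-propagation estimate in a weighted norm.

\begin{proposition}[Networks without Disturbances]\label{nodist}
If only problems in which every $\mathcal D_i$ is a single point are considered, then Theorem~\ref{upper} holds on every graph with degrees at most $\Delta$, with $K$ replaced by $(2/\delta)^C$.
\end{proposition}
\begin{proof}
Let $\ell$ be as in the proof of Theorem~\ref{upper}, and let $k=\lceil\log_2\ell\rceil+1$. Fix a node $i$, and let $P_i$ be the ball of radius $k$ around it. It has at most $\Delta^{k+1}\leq(2/\delta)^C$ nodes. Take $\nu_j=(2\Delta)^{-\operatorname{dist}(i,j)}$, with $\nu_j=0$ in other components. The nodes at distance $l$ from $i$ have total weight at most $2^{-l}$, so these weights satisfy the conditions of Section~\ref{sec:upper}.

Define $\tilde{\bm f}$ from $\bm f$ by setting all states outside $P_i$ to zero. The two fields agree at the nodes at distance less than $k$ from $i$, so $\|\bm f-\tilde{\bm f}\|\leq2p\cdot2^{1-k}\leq\Lambda/\ell$. The function $g=\tilde g=h_i$ is $2\Delta$-Lipschitz for $\|\cdot\|$, and $W$ depends only on $s$ and the states in $P_i$. Lemma~\ref{smooth} gives a polynomial $u_i$ in these variables.

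There is only one disturbance, so the supremum in \eqref{uineq} commutes with averaging over $i$. Hence $u=\frac1N\sum_iu_i$ satisfies \eqref{uineq} with $g=h$. Steps 2 and 3 of the proof of Theorem~\ref{upper} now apply, with the sets $P_i$ in place of the blocks.
\end{proof}

\end{document}
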